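# The Exact Radius of the Feasible Set for Rank-One Measurements of PSD Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a positive semidefinite (PSD) matrix can lie from a given $n\times n$ PSD matrix while agreeing with it on $m$ Gaussian rank-one measurements, exactly or within a tolerance. Earlier guarantees bound this radius up to unspecified constants. We give its asymptotic value as an explicit function of the spectrum, with no assumption on rank or eigenvalue decay. The upper bound holds for $n\ll m\ll n^2$, and a matching feasible point exists for $n\log n\ll m\ll n^2/\log^3 n$. As a consequence, we obtain the usual stable recovery bound with optimal constants.

## 1 Introduction

Let $X_0\succeq0$ be observed through $b=\mathcal Z(X_0)+e$, where $\mathcal Z_i(X)=z_i^\top Xz_i$ for $m$ random vectors $z_i\in\mathbb R^n$ and $e$ is noise. Let $t_r$ be the sum of all but the $r$ largest eigenvalues of $X_0$. The main theorem of Roddenberry, Segarra and Kyrillidis [1] says that if $m>Cnr$, then with high probability every $X\succeq0$ with $\|\mathcal Z(X)-b\|_1\le\|e\|_1$ obeys
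$$\|X-X_0\|_F\le c_1\frac{t_r}{\sqrt r}+c_2\frac{\|e\|_1}{m}.\tag{1}$$
A stronger version, uniform in $X_0$, is due to Kabanava, Kueng, Rauhut and Terstiege [2].

The radius of the feasible set is the worst error of any method that returns a feasible point. Inequality (1) bounds it from one side. It does not identify the constants, or say whether $t_r$ describes the radius for a particular matrix.

### 1.1 Contribution

We replace (1) by matching upper and lower bounds for every spectrum. One consequence is
$$\|X-X_0\|_F\le\frac{\sqrt{2n}\,t_r+\|\mathcal Z(X-X_0)\|_2/\sqrt2}{(1-o(1))\sqrt m-\sqrt{3nr}}\qquad\text{for all }X\succeq0,$$
whenever the denominator is positive. None of the numerical constants here can be improved.

Our results concern an arbitrary $X_0$ fixed before sampling, and they become exact as $m/n$ grows. We do not claim these constants uniformly in $X_0$ or for bounded $m/n$.

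### 1.2 Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A symmetric matrix has positive and negative parts $M=M_+-M_-$. The eigenvalues of $X_0$ are $\lambda_1\ge\dots\ge\lambda_n$, with $n\ge2$, and $d=m/n$. We write $W$ for a GOE matrix with off-diagonal variance $1/n$ and diagonal variance $2/n$. In proofs, $C$ and $c$ are absolute constants unless subscripted, and "w.h.p." means with probability tending to one.

### 1.3 Related Work

*Recovery by Feasibility.* Demanet and Hand [3] and Candès and Li [4] showed that positivity can replace trace minimization in phase retrieval. General ranks are treated in [1, 2], the closest predecessors of our theorem. Recent work covers heavy-tailed sensing vectors [5] and optimal condition numbers for low-rank PSD sensing [6].

*Sharp Thresholds.* For dense Gaussian sensing matrices, recovery thresholds follow from Gaussian widths, and $3nr$ is the familiar small-rank value [7, 8]. Abbasi, Salehi and Hassibi [9] state this value for trace minimization from rank-one measurements at constant rank. These results concern exact recovery of exactly low-rank matrices, and we do not use them.

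*Quadratic Networks and Ellipsoid Fitting.* For $m\asymp n^2$, Erba et al. [10] compute the error of regularized estimators. Girardin et al. [11] study scaling laws for such estimators. Gaussian universality at $m\asymp n^2$ also underlies work on ellipsoid fitting [12, 13]. Our problem has $m\ll n^2$, and it asks for the farthest feasible point, which is a nonconvex problem.

*Methods.* We use Gordon's inequality [14] and the Stein-kernel comparison of min–max statistics developed by Peccati and Turchi [15]. The lower bound uses approximate message passing, analyzed by conditioning as in [16, 17], and the outlier calculation for deformed Wigner matrices [18]. Its last step passes from an approximate fit to an exact one by a leave-one-out bound and a small correction. That plan also appears in Koehler and Sohn [13].

## 2 Rank-One Matrix Sensing

Let $z_1,\dots,z_m$ be independent $\mathcal N(0,I_n)$ vectors. The radius at tolerance $\varepsilon\ge0$ is
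$$R(\varepsilon)=\sup\{\|X-X_0\|_F:\ X\succeq0,\ \|\mathcal Z(X-X_0)\|_2\le\varepsilon\sqrt m\}.$$
For $\theta>0$ and $\rho\ge0$, define
$$\psi(\lambda,\theta)=\begin{cases}2\lambda-\dfrac{\lambda^2}{2\theta},&\lambda\le\theta,\\[2mm]3\theta-\dfrac{2\theta^2}{\lambda}+\dfrac{\theta^3}{2\lambda^2},&\lambda>\theta,\end{cases}\qquad w(\rho)=\inf_{\theta>0}\Big\{\frac{\rho^2}{2\theta}+\sum_j\psi(\lambda_j,\theta)\Big\}.$$
For $s>0$, put
$$\rho_s(\varepsilon)=\sup\big\{\rho\ge0:\ s\sqrt2\,\rho\le\varepsilon+\sqrt{n/m}\;w(\rho)\big\}.$$
The predicted radius is $\rho_1(\varepsilon)$. The parameter $s$ provides the slack needed near a phase transition.

### 2.1 A Motivating Example

The following heuristic explains the formula when $X_0=I/n$. Adding a spike $\rho vv^\top$ changes the centered measurements by a vector of length about $\rho\sqrt{2m}$. Along any unit vector $u$, a PSD matrix of trace one can offset about $\|\sum_iu_i(z_iz_i^\top-I)\|\approx2\sqrt n$ of this change. The spike should therefore be hidden up to $\rho=\sqrt{2n/m}$. This agrees with the formula, since $w(\rho)=2$ for $\rho\ge n^{-1/2}$. The second branch of $\psi$ accounts for the further freedom to perturb leading eigenvectors.

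## 3 Main Result

Define
$$\operatorname{res}_C(X)=\min\Big\{\frac{\|\mathcal Z(X-X_0)\|_2}{\sqrt m},\frac{C\|\mathcal Z(X-X_0)\|_1}{m}\Big\},\qquad \bar w(\rho)=\min_{0\le r\le n}\big(\sqrt{6r}\,\rho+2t_r\big).$$

**Theorem 1.** *For each $\delta\in(0,1)$ there are $C,\gamma>0$, depending only on $\delta$, such that the following holds for every $X_0\succeq0$.*

*(a) If $Cn\le m\le n^2/C$, then with probability at least $1-e^{-\gamma m}$, every $X\succeq0$ satisfies*
$$(1-\delta)\sqrt2\,\|X-X_0\|_F\le\sqrt{n/m}\;w(\|X-X_0\|_F)+\operatorname{res}_C(X).\tag{2}$$
*In particular, $R(\varepsilon)\le\rho_{1-\delta}(\varepsilon)$ for all $\varepsilon\ge0$. With $\bar w$ in place of $w$, (2) holds with the same probability whenever $n\ge C$ and $m\ge Cn$.*

*(b) If $Cn\log n\le m\le n^2/(C\log^3n)$ and $0\le\varepsilon\le\operatorname{tr}X_0$, then with probability at least $1-\delta$,*
$$R(\varepsilon)\ge\rho_{1+\delta}(\varepsilon).$$

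The proof is in Section 5. The condition on $\varepsilon$ says that the tolerance does not exceed the mean measurement. Rearranging (2) for $\bar w$ gives the following.

**Corollary 1.** *Let $n\ge C$ and $m\ge Cn$. With probability at least $1-e^{-\gamma m}$, for all $X\succeq0$ and all $r$ with $3nr<(1-\delta)^2m$,*
$$\|X-X_0\|_F\le\frac{\sqrt{2n}\,t_r+\sqrt{m/2}\,\operatorname{res}_C(X)}{(1-\delta)\sqrt m-\sqrt{3nr}}.\tag{3}$$

The matrices in (1) have $\operatorname{res}_C(X)\le2C\|e\|_1/m$. Thus, for any $K>3$ and all large $r$, (1) holds at $m\ge Knr$ with $c_1$ arbitrarily close to $\sqrt2/(\sqrt K-\sqrt3)$. We do not optimize the constant for the $\ell_1$ residual.

**Remark 1.** Normalizing each $z_i$ to length $\sqrt n$ leaves $R(0)$ unchanged. It changes all residuals by factors in $[1-\delta,1+\delta]$, outside an event of probability $2me^{-c\delta^2n}$. The results therefore transfer to spherical sensing vectors.

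## 4 Applications

In this section $n\log n\ll m\ll n^2/\log^3n$, and limits are in probability.

### 4.1 The Constants in Stable Recovery Are Optimal

Let $r\ge1$ and $m\ge Knr$ with $K>3$ fixed. Give $X_0$ a total of $r$ very large eigenvalues and $n-r$ eigenvalues equal to $t/(n-r)$. We always have $\psi(\lambda,\theta)\ge2\lambda-\lambda^2/(2\theta)$. Hence, as the large eigenvalues tend to infinity,
$$\lim w(\rho)\ge\sqrt{6r\big(\rho^2-t^2/(n-r)\big)}+2t$$
whenever the radicand is positive. If $\rho\gtrsim t/\sqrt d$, then $t^2/(n-r)=o(\rho^2)$. Theorem 1(b) and (3) now give
$$R(\varepsilon)=(1+o(1))\frac{\sqrt{2n}\,t+\varepsilon\sqrt{m/2}}{\sqrt m-\sqrt{3nr}}.$$

### 4.2 Unregularized Quadratic Networks Need $3nr$ Samples

A quadratic network of width at least $n$ can represent $z\mapsto z^\top Xz$ for every $X\succeq0$. Suppose the teacher $X_0$ has rank $r$, with $\log n\ll r\ll n/\log^3n$, and fix $c>0$. If $m\ge(3+c)nr$, Corollary 1 shows that every interpolating network computes the teacher. If $m\le(3-c)nr$, other interpolants exist. Indeed, $w(\rho)/\rho\to\sqrt{6r}$ as $\rho\downarrow0$, so $\rho_{1+\delta}(0)>0$ for small $\delta$.

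### 4.3 Power-Law Spectra Have an Explicit Error Constant

The experiments in [1] use $\lambda_j=j^{-3/2}-(j+1)^{-3/2}$, for which (1) gives $R(0)=O((n/m)^2)$. Put $\theta=\frac32k^{-5/2}$ with $k\to\infty$. For the functions of Section 5.1, Riemann sums give
$$A\sim\tfrac{125}{28}\theta^2k,\qquad U+2T\sim\tfrac{125}{21}\theta k.$$
By (5), the equation for $\rho_s(0)$ is $2s^2dA=(U+2T)^2$, so $k\sim\frac{63}{250}s^2d$. Therefore
$$R(0)\sim\frac32\sqrt{\frac{125}{28}}\Big(\frac{250}{63}\Big)^2\Big(\frac nm\Big)^2\approx49.9\Big(\frac nm\Big)^2.$$

## 5 Proof of Theorem 1

We split a candidate matrix into a part of rank $O(d)$ and a PSD part of small Frobenius norm. The first is handled by comparison with dense Gaussian measurements. The effect of the second is determined by its trace. Gordon's inequality then gives the upper bound, and an iterative construction attains it.

It suffices to argue along arbitrary sequences with $n,d\to\infty$. Let $\kappa=2+n^{-1/4}$, so that $\mathbb P(\|W\|>\kappa)\le2e^{-\sqrt n/4}$. Define
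$$w_n=\mathbb E\sup\{\langle W-\kappa I,X-X_0\rangle:\ X\succeq0,\ \|X-X_0\|_F\le1\}.$$

### 5.1 Splitting the Spectrum

The function $\psi$ is homogeneous of degree one and nondecreasing in each argument. Consequently $w$ is nondecreasing, while $w(\rho)/\rho$ is nonincreasing. In particular, $w$ is continuous on $(0,\infty)$.

Put $q_j=\min(1,\theta/\lambda_j)$, with $q_j=1$ if $\lambda_j=0$. Define the following functions of $\theta$:
$$\Psi=\sum_j\psi(\lambda_j,\theta),\qquad A=\sum_j\lambda_j^2q_j^2(6-8q_j+3q_j^2),$$
$$U=2\theta\sum_j(1-q_j)^2,\qquad T=\sum_j\lambda_jq_j(2-q_j).$$
A subscript $H$ means that the eigenvalues of $H$ are used instead. Termwise calculation gives
$$A=2\theta^2\Psi',\qquad U+2T=(\theta\Psi)'=\Psi+\frac A{2\theta},\qquad \theta U\le\frac A3,\qquad U\le T.\tag{4}$$
Since $A$ is nondecreasing, $\theta$ minimizes $\theta'\mapsto\Psi(\theta')+A(\theta)/(2\theta')$. Thus
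$$w(\sqrt A)=U+2T.\tag{5}$$

For $\beta\in(0,1)$, write $X_0=H+H'$, where $H$ retains the eigenvalues above $\beta/\sqrt d$.

**Lemma 1.** *If $w(1)\le4\sqrt d$ or $w_n\le4\sqrt d$, then $\sum_j\min(\lambda_j,d^{-1/2})\le4\sqrt d$. Hence*
$$\operatorname{rank}H\le4d/\beta,\qquad\operatorname{tr}H'\le4\sqrt d,\qquad\|H'\|_F^2\le4\beta.$$

*Proof.* If $0\le a_j\le\lambda_j$ and $\sum a_j^2\le1$, both $w(1)$ and $w_n$ are at least $2\sum a_j$. For $w$, use $\psi(\lambda_j,\theta)\ge2a_j-a_j^2/(2\theta)$. For $w_n$, subtract $a_j$ from the $j$th eigenvalue of $X_0$.

Let $M$ be the sum in the statement. If $M>\sqrt d$, take $a_j=(\sqrt d/M)^{1/2}\min(\lambda_j,d^{-1/2})$. This gives $2(M\sqrt d)^{1/2}\le4\sqrt d$. ∎

### 5.2 Comparison with Dense Gaussian Measurements

Let $\bar{\mathcal Z}_i(D)=z_i^\top Dz_i-\operatorname{tr}D$. Let $\mathcal G_i(D)=\sqrt n\langle W_i,D\rangle$ for independent copies $W_i$ of $W$. These maps have the same covariance. For $L\ge1$, set
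$$\Lambda_L=\{u\in\mathbb R^m:\|u\|_2\le1,\ \|u\|_\infty\le L/\sqrt m\},\qquad N_L(y)=\max_{u\in\Lambda_L}\frac{\langle u,y\rangle}{\sqrt m}.$$
By duality,
$$N_L(y)=\min_{y=y'+y''}\Big(\frac{\|y'\|_2}{\sqrt m}+\frac{L\|y''\|_1}{m}\Big).\tag{6}$$
Let $Z$ have rows $z_i^\top$. The event $\Omega=\{\|Z\|\le3\sqrt m\}$ has probability at least $1-e^{-m/2}$. On it, $N_L(\bar{\mathcal Z}D)\le10L\|D\|_*$ for every $D$.

The next three lemmas are proved in Appendix A. The parameters $K$ and $L$ are fixed.

**Lemma 2.** *Suppose a finite $\Upsilon$ is formed by infima and suprema of functions $\langle u,\mathcal ZD\rangle/\sqrt m+\text{constant}$, with $u\in\Lambda_L$ and $\|D\|_F\le b$. Then $\operatorname{Var}\Upsilon\le CL^2b^2/m$ and*
$$\mathbb P(\Omega,\ |\Upsilon-\mathbb E\Upsilon|>t)\le Ce^{-cmt^2/(Lb)^2}.$$

**Lemma 3.** *Let $\mathcal D$ be a deterministic set of symmetric matrices with rank at most $Kd$, Frobenius norm at most $K$, and $\sup_{\mathcal D}\|D\|=o(1)$. Let $f$ be bounded on $\mathcal D$. Let $y$ be independent of $(\bar{\mathcal Z}D)_{D\in\mathcal D}$ and of $\mathcal G$, with $\mathbb EN_L(y)=O(1)$. Then*
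$$\mathbb E\inf_{\mathcal D}[N_L(y+\bar{\mathcal Z}D)+f(D)]=\mathbb E\inf_{\mathcal D}[N_L(y+\mathcal GD)+f(D)]+o(1).$$

Put $Y_u=n^{-1/2}\sum_iu_i(z_iz_i^\top-I)$. Let $h_k(Y)$ be the average of the $k$ largest eigenvalues of $Y$.

**Lemma 4.** *(i) Fix $b>0$ and $\eta\in(0,1/2)$. With probability at least $1-Ce^{-m/2}$, all $B\succeq0$ with $\operatorname{tr}B\le K\sqrt d$ and $\|B\|_F\le b$ satisfy*
$$N_L(\bar{\mathcal Z}B)\le\frac{2\operatorname{tr}B}{(1-\eta)\sqrt d}+C_{L,\eta}b+o(1).$$
*(ii) If $d\ll k\ll n$, then $\sup_{u\in\Lambda_L}|h_k(Y_u)-2\|u\|_2|\to0$ in probability.*

### 5.3 Evaluating the Gaussian Width

For $H\succeq0$, the maximum
$$V(\theta)=\max_{H+\Delta\succeq0}\Big\{\langle W-\kappa I,\Delta\rangle-\frac{\|\Delta\|_F^2}{2\theta}\Big\}$$
is attained at $\Delta_\theta=(H+\theta(W-\kappa I))_+-H$. When $\|W\|\le\kappa$, this matrix has rank at most $2\operatorname{rank}H$, and $\|\Delta_\theta\|\le2\theta\|W-\kappa I\|\le12\theta$.

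**Lemma 5.** *Suppose $d=o(n)$, $\operatorname{rank}H=O(d)$ and $\theta=O(d^{-1/2})$. Then*
$$\mathbb E\langle W,\Delta_\theta\rangle=U_H+o(\sqrt d),\qquad\mathbb E|\operatorname{tr}\Delta_\theta+T_H|=o(\sqrt d),$$
$$\mathbb EV(\theta)=\Psi_H+o(\sqrt d),\qquad\mathbb E\|\Delta_\theta\|_F^2=A_H+o(1).$$

The proof is in Appendix B.

**Lemma 6.** *We have $w_n\le(1+o(1))\bar w(1)+o(1)$. If $d=o(n)$ and $w(1)\le2\sqrt d$, then also $w_n\le w(1)+o(\sqrt d)$.*

*Proof.* Let $Q$ project off the leading $r$ eigenvectors of $X_0$, and let $M=\kappa I-W$. When $M\succeq0$, every $X$ in the definition of $w_n$ satisfies
$$-\langle M,X-X_0\rangle\le\|M-QMQ\|_F+\langle M,QX_0Q\rangle.$$
Here $\mathbb E\|M-QMQ\|_F^2\le(\kappa^2+2)r$, and the last term has mean $\kappa t_r$. The event $M\not\succeq0$ contributes $o(1+t_r)$. This proves the first claim.

For the second, fix a small $\eta$. Choose $\theta\le1/(\eta\sqrt d)$ with $1/(2\theta)+\Psi(\theta)\le w(1)+\eta\sqrt d$. This is possible because $\Psi$ is nondecreasing, and it forces $\theta\ge1/(6\sqrt d)$. Split $X_0$ with $\beta=\eta^2$. Then $\|X-H\|_F\le1+2\eta$, so
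$$w_n\le\mathbb EV(\theta)+\frac{(1+2\eta)^2}{2\theta}+\kappa\operatorname{tr}H'.$$
Since $\Psi=\Psi_H+2\operatorname{tr}H'-\|H'\|_F^2/(2\theta)$, Lemma 5 bounds this by $w(1)+C\eta\sqrt d+o(\sqrt d)$. ∎

### 5.4 Excluding Distant Points

**Proposition 1.** *For each $\delta>0$ there are $L,\gamma$, depending only on $\delta$, with the following property. If $w_n\le3\sqrt d$, then eventually, with probability at least $1-e^{-\gamma m}$, all $\Delta$ with $X_0+\Delta\succeq0$ and $\|\Delta\|_F=1$ satisfy*
$$N_L(\mathcal Z\Delta)\ge\sqrt2-w_n/\sqrt d-\delta.$$

*Proof.* We will choose $L$ large, then $\eta$ small, then $\beta$ small. Only matrices with $N_L(\mathcal Z\Delta)\le\sqrt2$ need attention.

*Step 1: bounding the nuclear norm and trace.* The eigenvalues $\sigma_j$ of $\Delta_-$ satisfy $\sigma_j\le\lambda_j$, and hence $\sigma_j\le\min(\lambda_j,d^{-1/2})+\sqrt d\,\sigma_j^2$. Lemma 1 gives $\operatorname{tr}\Delta_-\le5\sqrt d$.

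As in [1, 2], the mean measurement controls the trace. For $\Sigma=Z^\top Z/m$, we have $|\langle\Sigma,\Delta\rangle|\le N_L(\mathcal Z\Delta)\le\sqrt2$. Also $\|\Sigma-I\|\le1/2$ with probability at least $1-2e^{-cm}$. On that event $\|\Delta\|_*\le C\sqrt d$.

The supremum of $|\langle\Sigma-I,\Delta\rangle|$ over $\|\Delta\|_*\le C\sqrt d$, $\|\Delta\|_F\le1$ has bounded mean. By Lemma 2, outside an event of probability $Ce^{-cm}$ we may restrict to the deterministic class
$$\|\Delta\|_*\le C\sqrt d,\qquad|\operatorname{tr}\Delta|\le C.$$

*Step 2: removing small eigenvalues.* Write $X_0+\Delta=P+B$, where $P$ retains the eigenvalues above $\beta/\sqrt d$. This matrix is within $C\sqrt d$ of $H$ in nuclear norm. Weyl's inequality and Lemma 1 give
$$\operatorname{rank}P\le Cd/\beta,\qquad\operatorname{tr}B\le C\sqrt d,\qquad\|B\|_F^2\le C\beta.$$
Let $M=P-H$. Then $\Delta=M+B-H'$, $\|M\|_*\le C\sqrt d$ and $|\|M\|_F-1|\le C\sqrt\beta$.

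Apply Lemma 4(i) to $B$. Apply Lemma 2 to $N_L(\bar{\mathcal Z}H')$, whose mean is at most $\sqrt{8\beta}$. Since $\operatorname{tr}B=-\operatorname{tr}(M-H')+O(1)$, with exponentially high probability all our $\Delta$ satisfy
$$N_L(\mathcal Z\Delta)\ge N_L\big((\operatorname{tr}\Delta)\mathbf 1+\bar{\mathcal Z}M\big)+\frac{\kappa\operatorname{tr}(M-H')}{\sqrt d}-C\eta-C_{L,\eta}\sqrt\beta-o(1).\tag{7}$$

*Step 3: fixing the largest eigenvalues.* Let $\ell=\min(n,\lceil\sqrt d\rceil)$. Separate the $\ell$ eigenvalues of $M$ of largest modulus, leaving a remainder $M'$ with $\|M'\|\le2d^{-1/4}$. Round these eigenvalues, their orthonormal frame (in operator norm), and $\operatorname{tr}\Delta$ to a net of mesh $1/d$. The net has $\exp(O(n\ell\log d))=e^{o(m)}$ points.

Let $S$ be the rounded rank-$\ell$ part and $t$ the rounded trace. Let $D$ be the compression of $M'$ to the orthogonal complement of the rounded frame. Then $\|M-S-D\|_*\le C/\sqrt d$.

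Fix a net point, let $\mathcal D$ collect its matrices $D$, and put $y=t\mathbf 1+\bar{\mathcal Z}S$. Orthogonal projections of Gaussian vectors are independent, so $y$ is independent of $(\bar{\mathcal Z}D)_{D\in\mathcal D}$. Up to $o(1)$, the first two terms on the right of (7) are at least
$$\Upsilon=\inf_{\mathcal D}[N_L(y+\bar{\mathcal Z}D)+f(D)],\qquad f(D)=\frac{\kappa\operatorname{tr}(S+D-H')}{\sqrt d}.$$

*Step 4: comparison.* Lemma 3 replaces $\bar{\mathcal Z}D$ by $\mathcal GD$ in $\mathbb E\Upsilon$. Gordon's inequality [14] says that, with any common deterministic offset, the expected min–max of $\langle u,\mathcal GD\rangle+\sqrt2g\|u\|_2\|D\|_F$ is at least that of $\sqrt2\|D\|_F\langle h,u\rangle-\sqrt n\|u\|_2\langle W,D\rangle$. Here $g\in\mathbb R$ and $h\in\mathbb R^m$ are independent standard Gaussians. Thus
$$\mathbb E\Upsilon\ge\mathbb E\inf_{\mathcal D}\max_{\Lambda_L}\Big[\frac{\langle u,v\rangle}{\sqrt m}-\frac{\|u\|_2\langle W,D\rangle}{\sqrt d}+f(D)\Big]-o(1),$$
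where $v=y+\sqrt2\|D\|_Fh$.

The entries of $v$ are i.i.d., with fourth moment at most $C$ and second moment
$$t^2+2\|S\|_F^2+2\|D\|_F^2\ge2-C\sqrt\beta-o(1).$$
Clip them at $\pm L/2$ to obtain $\hat v$, and take $u=\hat v/\|\hat v\|_2$. The law of large numbers is uniform in the bounded scalar $\|D\|_F$. So w.h.p., for all $D$, this $u$ lies in $\Lambda_L$ and
$$\langle u,v\rangle/\sqrt m\ge\sqrt2-C\sqrt\beta-C/L^2-o(1).$$
On the exceptional event take $u=\mathbf 1/\sqrt m$, which costs $o(1)$ in expectation.

The term $\langle W,S-H'\rangle$ has mean zero and does not depend on $D$. Moreover, $S+D-H'$ is within $o(1)$ of $P-X_0$ in nuclear norm, and $\|P-X_0\|_F\le1+C\sqrt\beta$. Convexity of the PSD cone gives
$$\mathbb E\sup_{\mathcal D}\big[\langle W,D\rangle-\sqrt d\,f(D)\big]\le(1+C\sqrt\beta)w_n+o(1).$$
Hence $\mathbb E\Upsilon\ge\sqrt2-w_n/\sqrt d-C\sqrt\beta-C/L^2-o(1)$, uniformly over the net. Lemma 2, a union bound over the net, and (7) finish the proof. ∎

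### 5.5 Constructing a Distant Feasible Point

We need two further lemmas, proved in Appendices C and D.

**Lemma 7.** *Let $G$ be an $m\times N$ standard Gaussian matrix, with $N\to\infty$ and $N=o(m^2)$. Let $F:\mathbb R^N\to\mathbb R^N$ be $O(m^{-1/2})$-Lipschitz. Suppose that, for standard Gaussian $\xi$,*
$$\mathbb E\|F(\xi)\|_2^2\to1,\qquad\mathbb E\|\nabla F(\xi)\|_F^2\le\tfrac12\mathbb E\|F(\xi)\|_2^2,\qquad\mathbb E\langle\xi,F(\xi)\rangle=\omega\sqrt m,$$
*with $|\omega|\le1$. For each fixed $\eta>0$, a standard Gaussian $x$ can be coupled with $G$ so that $\|GF(x)\|_2\le(1-\omega+\eta)\sqrt m$ w.h.p.*

**Lemma 8.** *Let $\log n\ll d\ll n/\log^3n$, $p\asymp n$ and $\varepsilon=O(1)$. Let $\mathcal S$ be a deterministic compact set of traceless symmetric matrices with $\|\Delta\|_F=O(1)$ and $\|\Delta\|=O(d^{-1/2})$. Suppose each is block diagonal, with its last $2p\times2p$ block a multiple of the identity. Suppose also that, for some $L=L_n\to\infty$,*
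$$\min_{\mathcal S}N_L(\mathcal Z\Delta)\le\varepsilon+o_{\mathbb P}(1).$$
*Then w.h.p. there are $\Delta\in\mathcal S$ and a symmetric $E$ with $\|E\|=o(\sqrt d/n)$ and $\|\mathcal Z(\Delta+E)\|_2\le\varepsilon\sqrt m$.*

**Proposition 2.** *Fix $s\in(1,2]$. If $\log n\ll d\ll n/\log^3n$ and $\varepsilon\le\operatorname{tr}X_0$, then $R(\varepsilon)\ge(1-o(1))\rho_s(\varepsilon)$ w.h.p.*

*Proof.* We may assume $\rho_s(\varepsilon)>0$ and rescale it to one. Then $\varepsilon+w(1)/\sqrt d=s\sqrt2$.

Suppose first that $\varepsilon\ge\sqrt2$. For a unit bottom eigenvector $v$ of $X_0$, the traceless matrix $(\operatorname{tr}X_0)vv^\top-X_0$ has Frobenius norm at least $(1-1/n)\operatorname{tr}X_0\ge1$. Scale it to a matrix $\Delta$ of any fixed norm below one. Then $X_0+\Delta\succeq0$, and it is feasible w.h.p. by the law of large numbers.

Now suppose $\varepsilon<\sqrt2$. With $\alpha=(s-1)/20$, we have $28\alpha\sqrt d\le w(1)\le3\sqrt d$.

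*Step 1: parameters.* Let $\theta$ be the largest number in $(0,1/(2\alpha\sqrt d)]$ with $A(\theta)\le1$. Either $A(\theta)=1$ or $1/(2\theta)=\alpha\sqrt d$. In both cases (4) and (5) give
$$w(1)-\alpha\sqrt d\le U+2T\le w(1),\qquad\theta\ge\frac1{6\sqrt d}.\tag{8}$$
In particular, $U\le\sqrt d$ and $9\alpha\sqrt d\le T\le\frac32\sqrt d$.

Fix a small $\eta$ and split $X_0$ with $\beta=\eta^2$. Then $U_H=U$, $T_H=T-\operatorname{tr}H'$ and $A_H\le1$.

Work in an ordered eigenbasis of $X_0$. Divide it into consecutive blocks of sizes $n_1$, $\ell=\lceil\alpha^2d\rceil$ and $2p=2\lfloor\alpha n/2\rfloor$. Thus $n_1/n\to1-\alpha$, and $H$ lives in the first block. Obtain $H''$ from $H'$ by deleting the last block. That block holds the smallest eigenvalues, so $\operatorname{tr}(H'-H'')\le(\frac32\alpha+o(1))\sqrt d$.

*Step 2: the low-rank part.* Let $J=\sqrt{(1-A_H)/\ell}\,I_\ell$. For a symmetric $x$ with first block $x_{11}$, put
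$$F(x)=\Delta_\theta\oplus J\oplus0,$$
where $\Delta_\theta$ is computed in dimension $n_1$ from $W=\sqrt{2/n_1}\,x_{11}$. If $x$ is standard Gaussian for the Frobenius inner product, then $W$ is GOE.

The Jacobian of $F$ is $\theta\sqrt{2/n_1}$ times a symmetric operator with spectrum in $[0,1]$. So $F$ is $O(m^{-1/2})$-Lipschitz. Gaussian integration by parts, Lemma 5 and (4) give
$$\mathbb E\|\nabla F\|_F^2\le\theta\,\mathbb E\langle W,\Delta_\theta\rangle=\theta U+o(1)\le\tfrac13+o(1).$$
Lemma 5 also gives $\mathbb E\|F\|_F^2\to1$. Hence Lemma 7 applies to $G=\mathcal G/\sqrt2$, with $\omega=\sqrt{1-\alpha}\,U/\sqrt{2d}+o(1)$.

Put $t(D)=\operatorname{tr}H''-\operatorname{tr}D-\alpha\sqrt d$. Let $\mathcal D$ consist of all $D=D_1\oplus J\oplus0$ such that
$$H+D\succeq0,\quad\operatorname{rank}D_1\le8d/\beta,\quad\|D_1\|\le12\theta,\quad|\|D\|_F-1|\le\eta,\quad T-4\alpha\sqrt d\le t(D)\le T.$$
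By Lemma 5, Gaussian concentration and $\operatorname{tr}J\le\sqrt\ell$, we have $F(x)\in\mathcal D$ w.h.p. Lemma 7 therefore bounds $\min_{\mathcal D}N_{L/\eta}(\mathcal GD)$ w.h.p. It also bounds its mean, since this minimum is bounded in $L^2$. For each fixed $L$, Lemmas 3 and 2 now provide, w.h.p., a $D\in\mathcal D$ with
$$N_{L/\eta}(\bar{\mathcal Z}D)\le\nu+C\eta,\qquad\nu=\sqrt2-\sqrt{1-\alpha}\,U/\sqrt d.$$

*Step 3: using the remaining trace.* Let $k=\lceil\sqrt{dn}\rceil$ and $t=t(D)$. Let $\mathcal B_t$ be the convex set of matrices supported on the first block with $0\preceq B\preceq(t/k)I$ and $\operatorname{tr}B=t$. Their Frobenius norms are $o(1)$. Lemma 4(ii), in dimension $n_1$, gives uniformly on $\Lambda_L$
$$\min_{\mathcal B_t}\frac{\langle u,\bar{\mathcal Z}B\rangle}{\sqrt m}=-\frac{2t\sqrt{1-\alpha}}{\sqrt d}\|u\|_2+o_{\mathbb P}(1).$$
Also $u/\max(\|u\|_2,\eta)\in\Lambda_{L/\eta}$. The minimax theorem then gives, w.h.p.,
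$$\min_{\mathcal B_t}N_L(\bar{\mathcal Z}(D+B))\le\Big(\sqrt2-\sqrt{1-\alpha}\,\frac{U+2t}{\sqrt d}\Big)_++C\eta\le\varepsilon+C\eta.$$
For the last inequality, (8) gives $U+2t\ge w(1)-9\alpha\sqrt d$. The expression in parentheses is therefore at most $\sqrt2-w(1)/\sqrt d+12\alpha\le\varepsilon$.

*Step 4: meeting the constraints.* Let $\mathcal S$ consist of all
$$\Delta=D+B-H''+\frac{\alpha\sqrt d}{n}I,\qquad D\in\mathcal D,\quad B\in\mathcal B_{t(D)}.$$
These matrices are traceless and satisfy
$$X_0+\Delta\succeq\frac{\alpha\sqrt d}{n}I,\qquad|\|\Delta\|_F-1|\le C\eta,\qquad\|\Delta\|\le\frac C{\alpha\sqrt d}.$$
The last two summands of $\Delta$ are deterministic and have Frobenius norm $O(\eta)$. Thus $\min_{\mathcal S}N_L(\mathcal Z\Delta)\le\varepsilon+C\eta$ w.h.p.

Let $\eta\to0$ and $L\to\infty$ sufficiently slowly, and apply Lemma 8. The resulting $X_0+\Delta+E$ is PSD and feasible. Since $\|E\|_F=o(\sqrt{d/n})$, its distance from $X_0$ is $1-o(1)$. ∎

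### 5.6 Concluding the Proof

For (a), let $f$ be $w$ or $\bar w$, with the corresponding range of $m$. Fix a multiple $a\in(0,2]$ of $\delta/2$, and a radius $\rho>0$ with $f(\rho)\le a\rho\sqrt d$. Apply Lemma 6 and Proposition 1 to $X_0/\rho$. The set of admissible $\Delta$ is star-shaped about zero. So, with probability at least $1-e^{-\gamma m}$,
$$N_L(\mathcal Z\Delta)\ge(\sqrt2-a-\delta/2)\|\Delta\|_F\quad\text{whenever }X_0+\Delta\succeq0,\ \|\Delta\|_F\ge\rho.$$
For fixed $a$ these events are nested in $\rho$, so their intersection obeys the same probability bound. Intersect also over the finitely many values of $a$, decreasing $\gamma$ as needed.

Given $\Delta\ne0$, put $\rho=\|\Delta\|_F$. If $f(\rho)\ge\sqrt{2d}\,\rho$, then (2) is trivial. Otherwise choose $a$ at most $\delta/2$ above $f(\rho)/(\rho\sqrt d)$. This gives
$$(\sqrt2-\delta)\rho\le f(\rho)/\sqrt d+N_L(\mathcal Z\Delta),$$
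and (6) yields (2).

For (b), apply Proposition 2 with $s=1+\delta/2$. Monotonicity of $w$ gives $s\rho_s\ge(1+\delta)\rho_{1+\delta}$, which absorbs the factor $1-o(1)$. ∎

**Remark 2.** The logarithms in Theorem 1(b) enter only through Lemma 8. We have not shown that they can be removed.

## 6 Conclusion

For $n\log n\ll m\ll n^2/\log^3n$, a scalar equation in the eigenvalues determines the radius of the PSD feasible set. It gives the optimal constants in stable recovery without regularization. The corresponding radius for $m\asymp n^2$, and for a matrix chosen after the measurements, is not addressed here.

## Appendix

## A Proofs of Lemmas 2–4

**Proof of Lemma 2.** As a function of $Z$, each constituent has gradient norm at most $2Lb\|Z\|/m$. The Gaussian Poincaré inequality gives the variance bound. On the convex set $\Omega$, $\Upsilon$ is $6Lb/\sqrt m$-Lipschitz. Extend it with the same Lipschitz constant. The extension and $\Upsilon$ agree on $\Omega$ and both obey the variance bound, so their means differ by at most $CLb/\sqrt m$. Gaussian concentration for the extension finishes the proof. ∎

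We use three further tools.

*Nets.* By volume comparison, there is $\Lambda'\subset\Lambda_L$ with $|\Lambda'|\le(3/\eta)^m$ and $\Lambda_L\subset\Lambda'+\eta\Lambda_L$. Every sublinear function $h$ then satisfies
$$(1-\eta)\max_{\Lambda_L}h\le\max_{\Lambda'}h.\tag{9}$$

*An $\ell_1$ estimate.* The standard Gaussian covariance bound and the contraction principle give $\mathbb E\|\sum c_i(z_iz_i^\top-I)\|\le C\|c\|_\infty\sqrt{mn}$. Symmetrization and contraction then yield
$$\mathbb E\sup_{\|M\|_F\le a,\ \|M\|_*\le b}\frac{\|\bar{\mathcal Z}M\|_1}{m}\le\sqrt2a+\frac{Cb}{\sqrt d}.\tag{10}$$
The same argument applies to $\mathcal G$.

*Min–max comparison (cf. [15]).* Let $\xi$ be standard Gaussian. Let $Q_i=\xi^\top M_i\xi-\operatorname{tr}M_i$, with $M_i$ symmetric and $i$ in a finite product set $\mathcal I$. Let $Q'$ be centered Gaussian with the same covariance, and put $\Gamma_{ij}=2\xi^\top M_iM_j\xi$. For any deterministic array $a$,
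$$|\mathbb E\min\max(Q+a)-\mathbb E\min\max(Q'+a)|\le C\Big(\log|\mathcal I|\ \mathbb E\max_{i,j}|\Gamma_{ij}-\mathbb E\Gamma_{ij}|\Big)^{1/2}.\tag{11}$$
To prove this, use $\phi(x)=-b^{-1}\log\sum_k(\sum_le^{bx_{kl}})^{-1}$. It is within $b^{-1}\log|\mathcal I|$ of the min–max, and $\sum_{i,j}|\partial_{ij}\phi|\le Cb$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\phi(\sqrt tQ+\sqrt{1-t}Q'+a)=\frac12\sum_{i,j}\mathbb E[(\Gamma_{ij}-\mathbb E\Gamma_{ij})\partial_{ij}\phi].$$
Integrate and optimize over $b$.

**Proof of Lemma 3.** The usual covering bound for low-rank matrices partitions $\mathcal D$ into $\exp(C_{K,\eta}m)$ cells of Frobenius diameter at most $\eta$. In each cell, select a point where $f$ is within $\eta$ of its infimum. Replace $\Lambda_L$ by $\Lambda'$. Differences within a cell have nuclear norm at most $\eta\sqrt{2Kd}$. By (9) and (10), both expectations change by $O(\eta)$.

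Condition on $y$ and apply (11) to the forms $\langle u,\bar{\mathcal Z}D\rangle/\sqrt m$. For indices $(D,u)$ and $(D',u')$,
$$|\Gamma-\mathbb E\Gamma|\le\frac{2L^2}{m^2}\Big\|\bar{\mathcal Z}\Big(\frac{DD'+D'D}2\Big)\Big\|_1.$$
The matrix in parentheses has Frobenius norm $o(1)$ and nuclear norm at most $K^2$. By (10), the expected maximum is $o(1/m)$. Since $\log|\mathcal I|=O(m)$, the error in (11) is $o(1)$. Let $\eta\to0$. ∎

**Proof of Lemma 4.** We first show that, for $1\le k=o(n)$,
$$\mathbb Eh_k(Y_u)=2\|u\|_2+o(1)\quad\text{uniformly on }\Lambda_L.\tag{12}$$
Write $h_k(Y)=\max_\Pi\langle Y,\Pi/k\rangle$, over rank-$k$ projections. These have an operator-norm $\eta$-net of size $\exp(C_\eta nk)$. Passing to the net costs at most $2\eta\,\mathbb E\|Y_u\|\le CL\eta$. In (11),
$$\mathbb E\max|\Gamma-\mathbb E\Gamma|\le\frac2{kn}\mathbb E\Big\|\sum_iu_i^2(z_iz_i^\top-I)\Big\|\le\frac{CL^2}{kn\sqrt d}.$$
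Thus $\mathbb Eh_k(Y_u)=\|u\|_2\,\mathbb Eh_k(W)+o(1)$. The semicircle law and $\|W\|\to2$ give (12).

For (i), let $\Upsilon_u=\sup_B(\langle Y_u,B\rangle-2\operatorname{tr}B)/\sqrt d$. Then $0\le\Upsilon_u\le K(h_1(Y_u)-2)_+$. Lemma 2 gives $\operatorname{Var}h_1(Y_u)=O(1/n)$, so (12) implies $\mathbb E\Upsilon_u=o(1)$. Apply Lemma 2 with deviation $C_{L,\eta}b$, take a union bound over $\Lambda'$, and use (9).

For (ii), apply Lemma 2 to $h_k(Y_u)/\sqrt d$, with $b=k^{-1/2}$. Simultaneously on $\Lambda'$, the deviations of $h_k(Y_u)$ from its mean are $O(\sqrt{d/k})=o(1)$ w.h.p. The map $u\mapsto h_k(Y_u)$ is sublinear, so (9) extends (12) to a uniform estimate on $\Lambda_L$ with error $C\eta$. Let $\eta\to0$. ∎

## B Proof of Lemma 5

First take $\theta=1$ and $\operatorname{rank}H\le k=o(n)$. All estimates below are uniform in $H$. Write $H=QDQ^\top$, with $Q$ an $n\times k$ isometry and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Let $\mu_j$ be the decreasing eigenvalues of $H+W$.

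Let $g(z)=(z-\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law. It satisfies $-g'(z)\ge z^{-2}$ and $g(\lambda+1/\lambda)=1/\lambda$ for $\lambda\ge1$.

For each fixed $l$, rotation invariance and concentration on the sphere, applied over a net of size $9^k$, give
$$\|Q^\top W^lQ-(n^{-1}\operatorname{tr}W^l)I\|\to0$$
in probability. Expand the resolvent in powers of $W/z$, noting that the term $l=0$ is exact. For every fixed $b>0$,
$$\sup_{z\ge2+b}z^2\|Q^\top(z-W)^{-1}Q-g(z)I\|\to0$$
in probability. Hence, w.h.p., for all $z\ge2+b$,
$$g(z+b)I\preceq Q^\top(z-W)^{-1}Q\preceq g(z-b)I.$$
For $z>\|W\|$, the number of $\mu_j$ above $z$ equals the number of eigenvalues of $D^{1/2}Q^\top(z-W)^{-1}QD^{1/2}$ above one. Letting $b\to0$, we obtain
$$\max_{j\le k}\big|(\mu_j-\kappa)_+-\lambda_j(1-q_j)^2\big|\to0\tag{13}$$
in probability. When $\|W\|\le\kappa$, no other $\mu_j$ exceeds $\kappa$ and the errors in (13) are bounded. The complementary event is negligible, because $\|\Delta_1\|_F\le\|W-\kappa I\|_F$. Summing gives $\mathbb E|\operatorname{tr}\Delta_1+T_H|=o(k)$.

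Let $f(x)=(x-\kappa)_+$, and write $f[x,y]$ for its divided difference. Gaussian integration by parts gives
$$\mathbb E\langle W,\Delta_1\rangle=\frac2n\mathbb E\sum_{i\le j}f[\mu_i,\mu_j].$$
When $\|W\|\le\kappa$, pairs with both indices above $k$ contribute nothing. Pairs with both indices at most $k$ contribute $O(k^2/n)$.

The function $f[\mu,\cdot]$ is monotone with values in $[0,1]$. By interlacing, the empirical law of the $\mu_j$ converges to the semicircle law in Kolmogorov distance. Therefore
$$\mathbb E\langle W,\Delta_1\rangle=2\,\mathbb E\sum_{i\le k:\,\mu_i>\kappa}(\mu_i-\kappa)g(\mu_i)+o(k)=2\sum_i(1-q_i)^2+o(k).$$
The last step uses (13) and the uniform continuity of the bounded function $(z-2)g(z)$.

By scaling, these estimates hold for every $\theta$, with error $o(k\theta)$. Differentiating the maximum that defines $\theta V(\theta)$ gives
$$\theta V(\theta)=\int_0^\theta\langle W-\kappa I,\Delta_t\rangle\,dt.$$
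By (4), $\mathbb EV(\theta)=\Psi_H+o(k\theta)$. Finally,
$$\mathbb E\|\Delta_\theta\|_F^2=2\theta\big(\mathbb E\langle W-\kappa I,\Delta_\theta\rangle-\mathbb EV(\theta)\big)=A_H+o(k\theta^2).$$
Take $k=O(d)$. ∎

## C Proof of Lemma 7

For standard Gaussians $\xi,\xi'$ with correlation $t$, put
$$\phi(t)=\frac{\mathbb E\langle F(\xi),F(\xi')\rangle}{\mathbb E\|F(\xi)\|_2^2}.$$
The Hermite expansion shows that $\phi$ has nonnegative coefficients, $\phi(1)=1$ and $\phi'(1)\le1/2$. Hence $1-\phi(t)\le(1-t)/2$ on $[0,1]$.

*Coefficients.* Fix a small $\eta$ and an integer $\tau$. We define unit vectors $c_t\in\mathbb R^t$, padded with zeros when necessary. Start with $c_1=(1)$. Let $a_t$ be the last row of the lower Cholesky factor of
$$\big(\phi(\langle c_i,c_j\rangle)+\eta^2\delta_{ij}\big)_{i,j\le t},\tag{14}$$
and set $c_{t+1}=-(0,a_t)/\sqrt{1+\eta^2}$.

The numbers $p_t=\langle c_t,c_{t+1}\rangle$ satisfy $p_1=0$ and $p_{t+1}=\phi(p_t)/(1+\eta^2)$. Thus $1-p_{t+1}\le\eta^2+(1-p_t)/2$, and
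$$\|c_{\tau+1}-c_\tau\|_2^2\le4\eta^2+2^{2-\tau}.\tag{15}$$

*Revealing $G$.* Let $v_1,\dots,v_\tau$ be independent uniform unit vectors in $\mathbb R^N$, independent of $G$. We build orthonormal vectors $e_t\in\mathbb R^m$ and $f_t\in\mathbb R^N$, starting from a fixed $e_1$. Step $t$ has three parts.

1. Reveal $G^\top e_t$. Replace its coordinates along $f_1,\dots,f_{t-1}$ by fresh standard Gaussians, and call the result $\xi_t$.
2. Put $x_t=\sum_{j\le t}c_{tj}\xi_j$ and $D_t=F(x_t)+\eta v_t$. Obtain $f_t$ from $D_t$ by Gram–Schmidt.
3. Reveal $Gf_t$. Write its component orthogonal to $e_1,\dots,e_t$ as $\chi_te_{t+1}$, with $\chi_t\ge0$.

At each stage the unrevealed block of $G$ is conditionally standard Gaussian. Therefore the $\xi_t$ are independent standard Gaussians, independent of the $v_t$, and $\chi_t/\sqrt m\to1$. In particular, $x_\tau$ is standard Gaussian. By construction,
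$$Gf_t=\chi_te_{t+1}+\sum_{j\le t}\langle\xi_j,f_t\rangle e_j.\tag{16}$$

*The residual.* By the Poincaré inequality, the Gram matrix of $D_1,\dots,D_\tau$ differs from (14) by $o_{\mathbb P}(1)$. The matrix (14) is at least $\eta^2I$, so continuity of the Cholesky factor gives
$$D_\tau=\sum_t(a_{\tau t}+o_{\mathbb P}(1))f_t.$$
The variable $\langle\xi_j,D_\tau\rangle$ has mean $c_{\tau j}\omega\sqrt m$. Its variance is $O(1+N/m)=o(m)$, again by the Poincaré inequality. For $t<j$, the variable $\langle\xi_j,f_t\rangle$ is standard normal.

By (16), the coordinates of $GD_\tau/\sqrt m$ along $e_1,\dots,e_{\tau+1}$ are therefore
$$\omega c_\tau-\sqrt{1+\eta^2}\,c_{\tau+1}+o_{\mathbb P}(1).$$
Since $\|Gv_\tau\|_2/\sqrt m\to1$, (15) gives
$$\|GF(x_\tau)\|_2/\sqrt m\le1-\omega+C\eta+C2^{-\tau/2}+o_{\mathbb P}(1).$$
Take $\tau$ large and rename $\eta$. ∎

## D Proof of Lemma 8

*A residual with small entries.* Let $\phi(y)=y^2$ for $|y|\le\sqrt L$, and $\phi(y)=2\sqrt L|y|-L$ otherwise. Choose a measurable minimizer $\hat\Delta$ of $\sum_i\phi(\mathcal Z_i\Delta)$ on $\mathcal S$, and put $y=\mathcal Z\hat\Delta$. Since $\phi$ is $2\sqrt L$-Lipschitz, (6) and the hypothesis give
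$$m^{-1}\sum_i\phi(y_i)\le\varepsilon^2+o_{\mathbb P}(1).$$

Let $\Delta^{(i)}$ minimize the sum with its $i$th term omitted. Comparing the two minimization problems gives $\phi(y_i)\le\phi(\mathcal Z_i\Delta^{(i)})$, so $|y_i|\le|\mathcal Z_i\Delta^{(i)}|$. The matrix $\Delta^{(i)}$ is traceless and independent of $z_i$. Bernstein's inequality gives, for some fixed $c'>0$,
$$\mathbb P(|y_i|>t)\le2\exp(-c'\min(t^2,t\sqrt d)).$$
Hence $\mathbb Ey_i^4=O(1)$ and $\|y\|_\infty=O_{\mathbb P}(\sqrt{\log n})$. Since $y_i^2\le\phi(y_i)+y_i^4/L$, we also have $\|y\|_2/\sqrt m\le\varepsilon+o_{\mathbb P}(1)$.

It remains to cancel $y'=(1-\varepsilon\sqrt m/\|y\|_2)_+\,y$, with $y'=0$ if $y=0$. This vector has norm $o_{\mathbb P}(\sqrt m)$.

*Reduction to independent directions.* Write the last $2p$ coordinates of $z_i$ as $(a_iu_i,b_iv_i)$, where $a_i,b_i\ge0$ and $u_i,v_i$ are unit vectors in $\mathbb R^p$. The objective above does not involve $u_i$ or $v_i$. We may therefore choose $\hat\Delta$ so that these directions are independent of $y'$ and of all $a_i,b_i$.

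Let $E$ vanish outside the last block, where it equals $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. We need
$$u_i^\top Mv_i=\zeta_i:=-\frac{y_i'}{2a_ib_i}.$$
All $a_i,b_i$ exceed $\sqrt p/2$ w.h.p. Thus $\|\zeta\|_2=o_{\mathbb P}(\sqrt m/n)$ and $\|\zeta\|_\infty=O_{\mathbb P}(\sqrt{\log n}/n)$. Condition on $\zeta$.

*The Gram matrix.* Let $B_i=u_iv_i^\top$ and $\Theta_{ij}=\langle B_i,B_j\rangle$. We use [19, Theorem 5.62]. It states that $m\le N$ independent isotropic vectors $A_i\in\mathbb R^N$ of length $\sqrt N$ have normalized Gram matrix within $C\sqrt{\mu\log m/N}$ of $I$ in expected operator norm, where
$$\mu=N^{-1}\mathbb E\max_i\sum_{j\ne i}\langle A_i,A_j\rangle^2.$$
Take $A_i=pB_i$ and $N=p^2$. Given $B_i$, the variables $p^2\Theta_{ij}^2$ for $j\ne i$ are independent, with mean one and bounded variance. Bounding the maximum deviation by the root sum of squares gives $\mu=O(m)$. Therefore
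$$\|\Theta^{-1}-I\|=O_{\mathbb P}(\sqrt{m\log n}/p)=o_{\mathbb P}(1).$$

*The correction.* The matrix $M=\sum_j(\Theta^{-1}\zeta)_jB_j$ solves the equations. Replace $u_i$ by $\sigma_iu_i$, for independent random signs $\sigma_i$. This shows that $M$ has the law of
$$\sum_i\sigma_i\zeta_iB_i+\sum_i\sigma_i\zeta_iK_i,\qquad K_i=\sum_j(\Theta^{-1}-I)_{ij}B_j.$$

For the first sum, compare the spherical vectors with Gaussian vectors by Jensen's inequality. Then apply twice Chevet's bound $\mathbb E\|PG\|\le\|P\|_F+\sqrt p\|P\|$, valid for a standard Gaussian $G$ with $p$ columns. The expected norm is at most $C(\|\zeta\|_2/\sqrt p+\|\zeta\|_\infty)$.

For the second sum,
$$\sum_i\zeta_i^2K_iK_i^\top\preceq\|\zeta\|_\infty^2\|\Theta^{-1}-I\|^2\sum_ju_ju_j^\top,$$
and the analogous bound holds for $K_i^\top K_i$. The last sum has norm $O_{\mathbb P}(m/p)$. The matrix Khintchine inequality [20, Theorem 4.1.1] bounds the expected norm of a $p\times p$ Rademacher series by $\sqrt{2v\log(2p)}$, where $v$ is the larger norm of its two variance matrices. Altogether,
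$$\|M\|=O_{\mathbb P}\Big(\frac{\|\zeta\|_2}{\sqrt p}+\|\zeta\|_\infty\Big(1+\frac{m\log n}{p^{3/2}}\Big)\Big).$$
Substituting the bounds on $\zeta$ gives
$$\|E\|=\frac{\sqrt d}{n}\Big[o_{\mathbb P}(1)+O_{\mathbb P}\Big(\sqrt{\frac{\log n}d}+\sqrt{\frac{d\log^3n}n}\Big)\Big]=o_{\mathbb P}\Big(\frac{\sqrt d}n\Big).\qquad∎$$
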